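# Minimax Rates for Multi-Label Ranking Under Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial and complementary multi-label learning, an annotator rules out some of the irrelevant labels of each instance. Wang et al. (2026) showed that a label ranking can be learned from such data at a square-root rate when the class priors are known. For linear rankers, we determine how far both the rate and the requirement on the priors can be improved. Under their assumption on the annotator, neither can be improved, even when a perfect ranker exists. When labels are ruled out independently, both can, and we find the minimax excess risk in all six parameters of the problem, up to a polylogarithmic factor. With known priors, many labels and optimal risk $\varepsilon$, the rate is $\min\{n^{-1/2},(\varepsilon/n)^{1/3}+1/n\}$. With unknown priors, the excess risk tends to zero as $\varepsilon\to0$ and the numbers of examples and labels grow, without anchor points.

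## 1 Introduction

Multi-label data are expensive to annotate exactly. A cheaper option is to rule out some irrelevant labels and keep the rest as candidates. This is called partial multi-label learning or, equivalently, complementary multi-label learning.

Xie and Huang (2023) gave a consistent ranking method, CCMN, for known exclusion rates. The method COMES-RL of Wang et al. (2026) uses the class priors instead, and assumes only that each label is excluded at a constant rate when it is irrelevant. Its surrogate estimation error is of order $n_j^{-1/2}$, where $n_j$ counts the exclusions of label $j$. Neither paper gives a minimax lower bound or a guarantee for inexact priors.

More is known for a single label. Liu et al. (2002) obtained fast rates without the prior in the realizable case, and Coudray et al. (2023) obtained fast rates under a margin condition. Mansouri and Ben-David (2025) proved upper and lower bounds with and without the prior. Prior estimation usually relies on irreducibility or anchor points (Blanchard et al., 2010). Li et al. (2023) use label co-occurrences instead, together with conditional independence or a selected clean subsample. These results do not settle the ranking problem, because zero ranking risk implies neither deterministic labels, nor a margin, nor irreducibility.

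Consider $n$ examples in $\mathbb R^d$ with $q$ labels. Suppose that exclusion rates are at least $p$, priors are known to relative accuracy $\delta$, and the optimal risk is at most $\varepsilon$. Put $\Delta=\sqrt{d/(np)}$ and

$$
\Psi_1=\min\Big\{\Delta,\ (\varepsilon\Delta^2)^{1/3}+\frac{\Delta}{\sqrt{pq}}+\Delta^2\Big\},\qquad
\Psi_2=\min\Big\{\delta,\ \sqrt{\delta\varepsilon}+\frac\delta q+\frac1{p\sqrt{nq}}\Big\}.
$$

**Table 1: Guarantees for the ranking loss.**

| Result | Side information | Excess risk | Matching lower bound |
|---|---|---|---|
| CCMN | exact rates | $n^{-1/2}$ (surrogate) | no |
| COMES-RL | exact priors | $n_j^{-1/2}$ (surrogate) | no |
| Theorem 1, dependent exclusions | inexact priors | $\Delta+\delta$ | yes |
| Theorem 4, independent exclusions | inexact priors | $\Psi_1+\Psi_2$ | up to logarithms |

We make three contributions.

- We show that COMES-RL with the 0-1 loss is minimax optimal under its own assumption, for every $\varepsilon\ge0$.
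- Under independent exclusions, we give a truncated risk estimator and a class-prior estimator that together attain $\Psi_1+\Psi_2$. No method based only on the label-wise datasets of COMES can improve on $\Delta+\delta$.
- We prove that every term of $\Psi_1+\Psi_2$ is necessary for all learners.

## 2 Preliminaries

### 2.1 Multi-Label Ranking

An example is $(x,y)\in\mathbb R^d\times\{0,1\}^q$. Write $z_j=1-y_j$, $\pi_j=P(y_j=1)$ and $\alpha_j=1-\pi_j$. A ranker $\sigma$ assigns an order of the labels to each $x$, and $k\succ j$ means that $k$ is placed above $j$.

Let $R_{jk}(\sigma)$ be the probability that exactly one of $j,k$ is relevant and the irrelevant one is placed higher. The ranking risk is

$$
R(\sigma)=\binom q2^{-1}\sum_{j<k}R_{jk}(\sigma).
$$

This is the equally weighted ranking loss used by Wang et al., divided by the number of pairs. Let $\mathcal H$ be the class of rankers that sort linear scores $\langle w_j,x\rangle$, breaking ties by label index. Let $R^*=\inf_{\sigma\in\mathcal H}R(\sigma)$.

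### 2.2 Ranking under Inexact Supervision

The learner sees $n$ independent copies of $(x,t)$, where $t_j=1$ means that label $j$ is excluded from the candidate set. Relevant labels are never excluded, so $t_j\le z_j$. Let $\mathcal D_{\rm U}$ be the multiset of all observed instances. Let $\mathcal D_j$ be the multiset of the $n_j$ instances with $t_j=1$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\Lambda=\ln(enq)$.

## 3 Methodology

We first specify the annotator. We then study learners that treat the exclusions of different labels separately, and learners that use them jointly.

### 3.1 Data Generation Process

**Assumption 1** (Wang et al., 2026). $P(t_j=1\mid x,y_j=0)=p_j$ is a constant for each $j$.

**Assumption 2.** $t_j=z_jb_j$, where the $b_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of $(x,y)$.

Assumption 2 implies Assumption 1. It is the independent flipping used in the synthetic experiments of Wang et al. Both assumptions allow arbitrary dependence among the true labels.

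Throughout, fix

$$
q\ge2,\qquad d\ge3,\qquad 0<p\le\tfrac14,\qquad np\ge d,\qquad 0\le\delta\le\tfrac13,\qquad \varepsilon\ge0.
$$

A problem is *admissible* if $p_j\ge p$ and $\pi_j\le1/3$ for all $j$, if $R^*\le\varepsilon$, and if the learner is given numbers $a_j\le1$ with

$$
(1-\delta)a_j\le\alpha_j\le a_j .
$$

Thus $\delta=0$ means known priors. The choice $a_j=1$, $\delta=1/3$ gives no information beyond $\pi_j\le1/3$. The learner may also use $p,\delta,\varepsilon$.

For $i=1,2$, let

$$
\mathcal M_i=\inf_{\hat\sigma}\ \sup\ \big(\mathbb E R(\hat\sigma)-R^*\big),
$$

where the supremum is over admissible problems satisfying Assumption $i$. Learners may be randomized and may output rankers outside $\mathcal H$.

### 3.2 Label-Wise Strategy

Let $A_{kj}(\sigma)=P(k\succ j\mid t_k=1)$. Under Assumption 1, $x$ has the same law given $t_k=1$ as given $y_k=0$. Hence

$$
R_{jk}(\sigma)=\alpha_kA_{kj}(\sigma)+\alpha_jA_{jk}(\sigma)-P(y_j=y_k=0). \tag{1}
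$$

This is the 0-1 case of Theorem 4 of Wang et al. Let $\hat A_{kj}$ be the empirical version of $A_{kj}$ on $\mathcal D_k$, set to zero if $n_k=0$. Given estimates $\hat\alpha_k\in[0,1]$, COMES-RL with the 0-1 loss returns

$$
\hat\sigma\in\arg\min_{\sigma\in\mathcal H}\sum_{j\ne k}\hat\alpha_k\hat A_{kj}(\sigma). \tag{2}
$$

Call a learner *label-wise* if it uses the sample only through $\mathcal D_{\rm U},\mathcal D_1,\dots,\mathcal D_q$. This includes minimizing the COMES-RL objective with any surrogate loss, any flooding level, and any prior estimator run on these datasets.

**Theorem 1.** For every $\varepsilon\ge0$:

(a) $\mathcal M_1\asymp\Delta+\delta$, and (2) with $\hat\alpha=a$ attains this rate.

(b) Under Assumption 2, every label-wise learner has worst-case excess risk $\gtrsim\Delta+\delta$.

Appendix B.1 gives the proof. Any improvement therefore needs both a stronger assumption on the annotator and knowledge of which exclusions occur together.

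### 3.3 Joint Strategy

**A truncated risk estimator.** The usual unbiased estimate of $y_j$ is $1-t_j/p_j$ (Natarajan et al., 2013). All of its noise comes from irrelevant labels. Under a good ranker, a label that lies below many exclusions is unlikely to be relevant, so we replace its estimate by zero. This resembles the use of reliable negatives by Liu et al. (2002).

Given rate estimates $\hat p_j$ and a parameter $\tau$, define for example $i$ and label $j$

$$
I_{ij}(\sigma)=\mathbb 1\Big\{\sum_{k\succ j}\frac{t_{ik}}{\hat p_k}<\tau q\Big\},\qquad
\hat y_{ij}(\sigma)=I_{ij}(\sigma)\Big(1-\frac{t_{ij}}{\hat p_j}\Big),\qquad
w_{ij}(\sigma)=\frac{\#\{k:k\succ j\}}{q-1},
$$

where $\succ$ is the order $\sigma(x_i)$. The learner first chooses the truncation that retains the most estimated relevant labels. It then ranks using the same sample:

$$
\sigma_1\in\arg\max_{\sigma\in\mathcal H}\sum_{i,j}\hat y_{ij}(\sigma),\qquad
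\hat\sigma\in\arg\min_{\sigma\in\mathcal H}\sum_{i,j}\hat y_{ij}(\sigma_1)\,w_{ij}(\sigma). \tag{3}
$$

**Theorem 2.** Consider an admissible problem under Assumption 2, and let $1/(pq)\le\tau\le1$. Let $\hat p_j\in[p_j/3,3p_j]$ be fixed numbers with $|\hat p_j/p_j-1|\le\eta+\eta_j$, where $\eta,\eta_j\ge0$. Then (3) satisfies

$$
\mathbb E R(\hat\sigma)\lesssim\frac\varepsilon\tau+\Lambda\big(\Delta\sqrt\tau+\Delta^2\big)+\tau\eta+\frac1q\sum_j\eta_j .
$$

Appendix B.2 gives the proof. Balancing $\varepsilon/\tau$ against $\Delta\sqrt\tau$ produces the cube root in $\Psi_1$.

**A class-prior estimator.** COMES-RL discards the last term of (1) because it does not depend on the ranker. That term carries information about the priors. For $j\ne k$, put

$$
\lambda_j=\frac1{\alpha_j},\qquad K_{jk}=\frac{P(y_j=y_k=0)}{\alpha_j\alpha_k},\qquad
G_{jk}(\lambda')=\inf_{\sigma\in\mathcal H}\big[\lambda_j'A_{kj}(\sigma)+\lambda_k'A_{jk}(\sigma)\big].
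$$

Multiplying (1) by $\lambda_j\lambda_k\le9/4$ gives

$$
0\le G_{jk}(\lambda)-K_{jk}\le\tfrac94R_{jk}(\sigma)\qquad\text{for all }\sigma\in\mathcal H. \tag{4}
$$

So $\lambda$ nearly solves $G(\lambda')=K$ when $R^*$ is small. Moreover, Assumption 2 gives $K_{jk}=\mathbb E[t_jt_k]/(\mathbb E t_j\,\mathbb E t_k)$, which involves only observed variables.

Let $n_{jk}$ count the examples in which both $j$ and $k$ are excluded. Set $\hat K_{jk}=nn_{jk}/(n_jn_k)$, with $0/0=0$, and define $\hat G$ by replacing $A$ with $\hat A$. All these matrices have zero diagonal. Define

$$
\gamma=\frac1{p\sqrt{nq}}+\frac1{np},\qquad
\|F\|_\square=\max_{\emptyset\ne T\subseteq[q]}\frac{\big|\sum_{j,k\in T}F_{jk}\big|}{q^2\varepsilon+|T|^2\Delta+|T|q\gamma}.
$$

Let $\hat\lambda$ minimize $\|\hat G(\lambda')-\hat K\|_\square$ subject to $\lambda_j'\le3/2$ and $1/\lambda_j'\in[(1-\delta)a_j,a_j]$. Output $\hat\alpha_j=1/\hat\lambda_j$ and $\hat p_j=\hat\lambda_jn_j/n$.

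**Theorem 3.** Consider an admissible problem under Assumption 2, with $np\ge C_0d\Lambda$ for a large absolute constant $C_0$. There are random variables $\eta,\eta_j\ge0$ with

$$
\mathbb E\eta\lesssim\Lambda^2\Delta,\qquad \frac1q\sum_j\mathbb E\eta_j\lesssim\Lambda^3(\Psi_2+\Delta^2),
$$

such that, with probability at least $1-3/n$, every $j$ satisfies

$$
\hat p_j\in[p_j/3,3p_j],\qquad \max\big\{|\hat\alpha_j-\alpha_j|,\ |\hat p_j/p_j-1|\big\}\le\eta+\eta_j .
$$

Appendix B.3 gives the proof. The existence of a good ranker takes the place of anchor points.

### 3.4 The Minimax Rate

**Theorem 4.** $\ \Psi_1+\Psi_2\ \lesssim\ \mathcal M_2\ \lesssim\ \Lambda^3(\Psi_1+\Psi_2)$.

Appendix B.4 gives the proof. We note three consequences, ignoring logarithms.

- **Known priors.** Fix $d$ and $p$, and take $q=n$. The rate is $\min\{n^{-1/2},(\varepsilon/n)^{1/3}+1/n\}$. At $\varepsilon=1/n$ it equals $n^{-2/3}$, whereas exact labels allow $n^{-1}$ and label-wise learners allow only $n^{-1/2}$.
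- **Inexact priors.** As $n\to\infty$, the remaining error has order $\min\{\delta,\sqrt{\delta\varepsilon}+\delta/q\}$. For label-wise learners it has order $\delta$.
- **Sparse annotation.** If $pq\le1$, then $\Psi_1=\Delta$, and inexact priors add the term $\min\{\delta,(np^2q)^{-1/2}\}$. Here $np^2q$ is the order of the number of co-exclusions per label, which can stay bounded while every $n_j\to\infty$.

## 4 Conclusion

The square-root rate of COMES-RL and its need for accurate priors are unavoidable under Assumption 1. Under independent exclusions both can be improved, to the extent given by Theorem 4. Our upper bound concerns sample size only: the estimators optimize 0-1 objectives and are tuned with $\varepsilon$. We leave open efficient algorithms, adaptation to $\varepsilon$, and the removal of the factor $\Lambda^3$.

## Appendix A: Tools

### A.1 Standard Inequalities

Besides the scalar Bernstein inequality, we use the following facts.

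**(T1)** (See Boucheron et al., 2005.) Take a class of sets of VC dimension at most $d$ and an empirical measure $P_m$ of $m$ independent points. Then $\mathbb E\sup_B|P_m(B)-P(B)|\lesssim\sqrt{d/m}$, and the supremum exceeds its mean by $u$ with probability at most $e^{-2mu^2}$. Also, with probability at least $1-\rho$, every $B$ satisfies
$$P(B)\le2P_m(B)+C\big(d\ln(2m)+\ln(4/\rho)\big)/m .$$

**(T2)** The positivity sets of a $D$-dimensional function space have VC dimension at most $D$. So for each pair of labels, the sets $\{x:k\succ j\}$ induced by $\mathcal H$ have VC dimension at most $d$. Applying the same fact and Sauer's lemma to triples $(x,j,k)$ shows that $\mathcal H$ has at most $(enq)^{dq}$ restrictions to any $n$ instances.

**(T3)** (Tropp, 2016.) For independent centered symmetric $q\times q$ matrices $X_i$, in spectral norm,
$$
\mathbb E\Big\|\sum_iX_i\Big\|\lesssim\sqrt{\ln(2q)}\,\Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+\ln(2q)\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.
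$$

**(T4)** (See Tsybakov, 2009.) With $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, we have $H^2\le\chi^2$ and $\mathrm{TV}(P^n,Q^n)\le\sqrt{nH^2(P,Q)}$.

### A.2 Two Families of Hard Problems

Each instance $x$ carries a set $T_x$ of *marked* labels. Unmarked labels are irrelevant. Marked labels are relevant with probability $\xi$, decided in each example either by *separate coins* or by one *common coin*. Exclusions follow Assumption 2.

Any ranker that puts $T_x$ on top is Bayes optimal. Its risk is zero with a common coin. With separate coins it is

$$
\xi(1-\xi)\,\mathbb E_x\frac{|T_x|(|T_x|-1)}{q(q-1)}. \tag{5}
$$

**Family A$(M,\xi)$**, for $M\ge3$ and $\xi\le1$. There are $D=\lfloor(d-1)/2\rfloor\ge d/4$ groups of $M$ instances, and all instances are equally likely. Each label independently marks one uniformly random instance in each group. Set $p_j=p$. The priors are exactly $\pi_j=\xi/M$, and we set $a_j=\alpha_j$.

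Instance number $r$ has features $(1,r,\dots,r^{d-1})$. Give label $j$ the score $-\prod_{r':\,j\in T_{r'}}(r-r')^2$. This polynomial has degree $2D\le d-1$, so it is linear in the features. It is zero where $j$ is marked and negative elsewhere. Hence $\mathcal H$ contains a Bayes ranker. This is the neighborliness of the moment curve (Gale, 1963).

**Family B$(m,\xi)$**, for $1\le m\le q/2$ and $\xi\le\delta$. There is one nonzero instance, forming one group, and its marked set is a uniformly random $m$-subset. Set $a_j=1$. Marked labels have $p_j=p/(1-\xi)$ and the others have $p_j=p$, so $\mathbb Et_j=p$ for every $j$.

Fix an instance $x$ and labels $j\ne k$. Let $\beta$ be the probability of the event $\{j\in T_x,\ k\notin T_x\}$. Then $\beta\ge2/(3M)$ in family A and $\beta\ge m/(2q)$ in family B. The *swap* exchanges the marks of $j$ and $k$ within the group of $x$. Let $v$ be the mean, given this event, of the total variation distance between the laws of the learner's observations before and after the swap.

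The following is an argument of Assouad type.

**Lemma 1.** Averaged over the marks, every learner has excess risk at least $\xi\beta(1-v)$. Moreover:

1. In family A, $v\lesssim\xi/(\Delta\sqrt M)$ with separate coins. The same holds with a common coin if $M\ge pq$.
2. In family B, $v=0$ with separate coins. With a common coin and $pq\le1$, $v\lesssim\xi p\sqrt{nq}$.

The separate-coin bounds also hold when all exclusion rates are doubled.

*Proof.* A pair contributes excess risk $\xi$ at $x$ if an unmarked label is placed above a marked one, and contributes nothing otherwise. The swap preserves the distribution of the marks and reverses the correct order. The two error probabilities sum to at least one minus the total variation distance. Averaging gives the first claim.

Now take an instance with $l$ marked labels and mark one more label $j$. The law of $t_{-j}$ does not change. Before marking, $t_j$ is an independent Bernoulli$(p)$ variable. Afterwards,
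$$P(t_j=1\mid t_{-j})=\bar p(1-\psi),\qquad \psi=P(y_j=1\mid t_{-j}),$$
where $\bar p\le3p/2$ is the rate of a marked label and $\mathbb E\psi=\xi$. By (T4), the squared Hellinger distance $h$ between the two laws of $t$ satisfies

$$
h\le\frac{\mathbb E(\bar p(1-\psi)-p)^2}{p(1-p)}\lesssim
\begin{cases}p(\xi^2+\operatorname{Var}\psi)&\text{in A},\\ p\operatorname{Var}\psi&\text{in B}.\end{cases}
$$

With separate coins, $\psi=\xi$. This case needs only $p\le1/2$, so the rates may be doubled.

With a common coin, let $Q_1$ and $Q_0$ be the laws of $t_{-j}$ when the marked labels are relevant and irrelevant, respectively. Then

$$
\operatorname{Var}\psi=\xi^2(1-\xi)^2\sum\frac{(Q_1-Q_0)^2}{\xi Q_1+(1-\xi)Q_0}
\le\xi^2\chi^2(Q_1\|Q_0)=\xi^2\big((1-\bar p)^{-l}-1\big)\le\xi^2(e^{3pl}-1).
$$

Compare both sides of the swap with the configuration in which $j$ and $k$ have no mark in the group.

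In family A, each comparison changes two instances of mass $1/(DM)$. Hence $v\le2\sqrt{2n\,\mathbb Eh/(DM)}$, where $l\sim\mathrm{Bin}(q-2,1/M)$. If $M\ge pq$, then $\mathbb Ee^{3pl}\le\exp(q(e^{3p}-1)/M)\le e^5$. In both stated cases we get $\mathbb Eh\lesssim p\xi^2$, which proves claim 1.

In family B, $v\le2\sqrt{nh}$. Separate coins give $h=0$. A common coin with $pq\le1$ gives $h\lesssim p^2q\xi^2$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Upper bound.** By (1) and the optimality of $\hat\sigma$ in (2),

$$
R(\hat\sigma)-R^*\le\frac2q\|\hat\alpha-\alpha\|_1+\frac4{q(q-1)}\sum_{j\ne k}\sup_{\sigma\in\mathcal H}|\hat A_{kj}(\sigma)-A_{kj}(\sigma)|.
$$

Given $n_k$, the multiset $\mathcal D_k$ is an i.i.d. sample from the law of $x$ given $t_k=1$. Also $\mathbb E[1/(n_k+1)]\le1/(n\alpha_kp_k)\le3/(2np)$. So (T1) and (T2) give

$$
\mathbb ER(\hat\sigma)-R^*\lesssim\Delta+\frac1q\mathbb E\|\hat\alpha-\alpha\|_1. \tag{6}
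$$

Taking $\hat\alpha=a$ gives $\Delta+\delta$.

**Lower bounds.** Use a common coin, so that $R^*=0$, in the families A$(3,c\Delta)$ and B$(\lfloor q/2\rfloor,c\delta)$. In both, $\beta\ge1/6$. Choose $c\le1/2$ small enough that separate coins would give $v\le1/4$, at the original or the doubled rates. By Lemma 1, it suffices to show $v\le1/2$ in each of the two settings.

*(a)* We change the annotator. Draw $U$ uniformly from $[0,1]$, and let the marked labels be relevant when $U\le\xi$. If $U\le1/2$, exclude nothing. If $U>1/2$, all labels are irrelevant, and we exclude each $j$ independently with probability $2p_jP(y_j=0\mid x)$.

Then $P(t_j=1\mid x)=p_jP(y_j=0\mid x)$, so Assumption 1 holds. The observations are distributed as separate-coin data at doubled rates, with $t$ replaced by zero with probability $1/2$. Hence $v\le1/4$.

*(b)* Keep the independent annotator. A label-wise learner sees only the number $n_x$ of examples at each instance and the numbers $n_{xj}$ of exclusions there. Let $m_x\sim\mathrm{Bin}(n_x,1-\xi)$ count the examples at $x$ in which the common coin makes the marked labels irrelevant.

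Given all $n_x$ and $m_x$, the $n_{xj}$ are independent. Their laws are $\mathrm{Bin}(m_x,p_j)$ for marked labels and $\mathrm{Bin}(n_x,p)$ for the others. With separate coins the description is the same, except that each marked label uses its own copy $m_x'$ of $m_x$, drawn independently given $n_x$.

For $r\le1/2$, unimodality of the binomial law gives

$$
\mathrm{TV}\big(\mathrm{Bin}(m,r),\mathrm{Bin}(m+1,r)\big)=r\max_iP(\mathrm{Bin}(m,r)=i)\lesssim(m+1)^{-1/2}.
$$

So replacing $m_x$ by $m_x'$ in one count costs $O(|\sqrt{m_x}-\sqrt{m_x'}|)$ in total variation. This has mean $O(\sqrt\xi)$, because $|\sqrt m-\sqrt\mu|\le|m-\mu|/\sqrt\mu$, and $m_x$ has variance $\mu\xi$ when its mean is $\mu$.

The swap affects at most two marked counts on each side, and the unaffected counts have identical conditional laws. Therefore $v\le1/4+O(\sqrt\xi)$, which is at most $1/2$ for small $c$. ∎

### B.2 Proof of Theorem 2

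The labels with $I_{ij}=1$ form a prefix of the order, and $1/\hat p_j\le3/p\le3\tau q$. Hence, for every $\sigma$ and $i$,

$$
\sum_jI_{ij}t_{ij}/\hat p_j\le4\tau q. \tag{7}
$$

Decompose

$$
\hat y_{ij}=I_{ij}y_{ij}+\nu_{ij}+I_{ij}\frac{t_{ij}}{\hat p_j}\Big(\frac{\hat p_j}{p_j}-1\Big),\qquad
\nu_{ij}=I_{ij}z_{ij}\Big(1-\frac{b_{ij}}{p_j}\Big). \tag{8}
$$

**Noise.** Condition on all $(x_i,y_i)$. Fix $\sigma\in\mathcal H$ and a weight array $w$ that is either identically one or equal to $w(\sigma')$ for some $\sigma'\in\mathcal H$.

Reveal the $b_{ij}$ one example at a time, from the top of $\sigma(x_i)$ downwards. Then $I_{ij}$ is known before $b_{ij}$ is revealed. So the $\nu_{ij}$ are martingale differences, bounded by $1/p$, with conditional variances at most $I_{ij}z_{ij}/p$.

Put $W=\sum_{i,j}I_{ij}z_{ij}$ and $s=\min\{1/2,\Delta/\sqrt\tau\}$. We use an exponential supermartingale, as in Freedman (1975). Since $e^u\le1+u+u^2$ for $|u|\le1$,

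$$
\mathbb E\exp\Big(\pm ps\sum_{i,j}w_{ij}\nu_{ij}-ps^2W\Big)\le1.
$$

Let $L=4dq\Lambda$. By Markov's inequality, (T2) and a union bound, with probability at least $1-1/n$ all such $\sigma$ and $w$ satisfy

$$
\Big|\sum_{i,j} w_{ij}\nu_{ij}\Big|\le sW+\frac L{ps}. \tag{9}
$$

By (7), $W=\sum\nu_{ij}+\sum I_{ij}t_{ij}/p_j\le\sum\nu_{ij}+12\tau nq$. Applying (9) with $w\equiv1$ gives $W\le24\tau nq+2L/(ps)$. Substituting this into (9) gives

$$
\frac1{nq}\Big|\sum_{i,j} w_{ij}\nu_{ij}\Big|\le24s\tau+\frac{8\Lambda\Delta^2}s\lesssim\Lambda(\Delta\sqrt\tau+\Delta^2).
$$

Combining this with (7) and (8), for all such $\sigma$ and $w$,

$$
\frac1{nq}\Big|\sum_{i,j}w_{ij}\big(\hat y_{ij}(\sigma)-I_{ij}(\sigma)y_{ij}\big)\Big|\le\mathcal E:=C\Lambda(\Delta\sqrt\tau+\Delta^2)+4\tau\eta+\frac1{nq}\sum_{i,j}\frac{t_{ij}\eta_j}{\hat p_j}. \tag{10}
$$

The last term has expectation at most $\frac3q\sum_j\eta_j$.

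**Bias.** Let $\mu(\sigma)=\frac1{nq}\sum_{i,j}y_{ij}(1-I_{ij}(\sigma))$ measure the relevant labels lost by truncation. Fix any $\sigma^*\in\mathcal H$. Markov's inequality over the $b_{ik}$ gives

$$
\mathbb E\mu(\sigma^*)\le\frac3{\tau q^2}\,\mathbb E\sum_j\sum_{k\succ j}y_jz_k\le\frac{3R(\sigma^*)}{2\tau}.
$$

By (10) with $w\equiv1$ and the definition of $\sigma_1$, we have $\mu(\sigma_1)\le\mu(\sigma^*)+2\mathcal E$.

**Ranking.** Let $R_n$ be the empirical ranking risk on the true labels. Up to a term independent of $\sigma$, it equals $\frac2{nq}\sum y_{ij}w_{ij}(\sigma)$. Replacing $y_{ij}$ by $I_{ij}(\sigma_1)y_{ij}$ lowers this expression by an amount in $[0,2\mu(\sigma_1)]$. So (10) and the definition of $\hat\sigma$ give

$$
R_n(\hat\sigma)\le R_n(\sigma^*)+2\mu(\sigma_1)+4\mathcal E\le R_n(\sigma^*)+2\mu(\sigma^*)+8\mathcal E.
$$

Apply the last inequality of (T1) to the loss of each pair, with $\rho=1/(nq^2)$, and average over pairs. With probability at least $1-1/n$, this gives $R(\hat\sigma)\le2R_n(\hat\sigma)+O(d\Lambda/n)$.

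Take expectations. Since $d/n\le\Delta^2$, this remainder and the failure probabilities are absorbed. Letting $R(\sigma^*)$ decrease to $R^*\le\varepsilon\le\varepsilon/\tau$ completes the proof. ∎

### B.3 Proof of Theorem 3

Since $\pi_j\le1/3$, for $j\ne k$ we have

$$
\frac34\le1-\frac{\pi_j\pi_k}{\alpha_j\alpha_k}\le K_{jk}\le\frac32 .
$$

**Concentration.** Put $r_j=\alpha_jp_j$. Write $t_j/r_j=\lambda_jz_j+\zeta_j$, where $\zeta_j=\lambda_jz_j(b_j/p_j-1)$. Let $X$ be $\zeta\zeta^\top$ with its diagonal set to zero, and let $X_i$ be its value on example $i$. For $j\ne k$,

$$
\frac{n_{jk}}{nr_jr_k}=K_{jk}+F_{jk}+\bar X_{jk},\qquad\bar X=\frac1n\sum_iX_i .
$$

Here $F_{jk}$ is the centered sample average of $\lambda_j\lambda_kz_jz_k+\lambda_jz_j\zeta_k+\lambda_kz_k\zeta_j$. This variable has magnitude and variance $O(1/p)$.

By Bernstein's inequality, (T1) and union bounds, there is an event $\Omega$ of probability at least $1-3/n$ on which, for all $j\ne k$,

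$$
\Big|\frac{n_j}{nr_j}-1\Big|+|F_{jk}|+\sup_\sigma|\hat A_{kj}-A_{kj}|\le C\sqrt\Lambda\,\Delta\le\frac12. \tag{11}
$$

Given $z$, the $\zeta_j$ are independent and centered, with variances $O(1/p)$. Hence $\mathbb EX=0$, and $\mathbb EX^2$ is diagonal with entries $O(q/p^2)$. Also

$$
\|X\|\le\|\zeta\|^2\le\tfrac94(q+V/p^2),\qquad V=\sum_jb_j(p/p_j)^2 .
$$

The variable $V$ is a sum of independent $[0,1]$ variables with total mean at most $pq$. Thus $\mathbb Ee^V\le e^{2pq}$, and $(\mathbb E\max_iV_i^2)^{1/2}\lesssim pq+\Lambda$. If $np^2q\ge1$, then (T3) gives

$$
\mathbb E\|\bar X\|\lesssim\sqrt{\frac{\Lambda q}{np^2}}+\frac\Lambda n\Big(\frac qp+\frac\Lambda{p^2}\Big)\lesssim\Lambda^2q\gamma. \tag{12}
$$

**Minimum distance.** Assume for now that $np^2q\ge1$. Define

$$
Z=2\sup_{\lambda'}\|\hat G(\lambda')-G(\lambda')\|_\square+2\|\hat K-K\|_\square+2\|G(\lambda)-K\|_\square,
$$

where the supremum is over feasible $\lambda'$. The true $\lambda$ is feasible, so the triangle inequality gives $\|G(\hat\lambda)-G(\lambda)\|_\square\le Z$.

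The norm $\|\cdot\|_\square$ is at most the largest absolute entry divided by $\Delta$. It is also at most the spectral norm divided by $q\gamma$. We use this to bound the three terms of $Z$ on $\Omega$.

- The first is $O(\sqrt\Lambda)$, by (11).
- For the second, write $\hat K=J(K+F+\bar X)J$ with $J=\operatorname{diag}(nr_j/n_j)$. By (11), the entries of $J(K+F)J-K$ are $O(\sqrt\Lambda\,\Delta)$, and $\|J\bar XJ\|\le4\|\bar X\|$.
- The third is at most $9/2$, by summing (4) over pairs.

Together with (12), these give $\mathbb E[Z\mathbb 1_\Omega]\lesssim\Lambda^2$.

**From pairs to priors.** For $u>0$, let $T$ be either $\{j:\hat\lambda_j>(1+u)\lambda_j\}$ or $\{j:\hat\lambda_j<(1-u)\lambda_j\}$, and let $m=|T|$.

The function $G_{jk}$ is nondecreasing and positively homogeneous, and $G_{jk}(\lambda)\ge K_{jk}\ge3/4$. So for distinct $j,k\in T$, the differences $G_{jk}(\hat\lambda)-G_{jk}(\lambda)$ all have the same sign and have magnitude at least $3u/4$. Therefore

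$$
\tfrac34u\,m(m-1)\le Z\,(q^2\varepsilon+m^2\Delta+mq\gamma).
$$

If $u\ge4Z\Delta$ and $m\ge2$, this implies $um^2\le8Z(q^2\varepsilon+mq\gamma)$. Hence, for all $u\ge4Z\Delta$,

$$
\frac mq\le\frac1q+\frac{8Z\gamma}u+\sqrt{\frac{8Z\varepsilon}u}. \tag{13}
$$

Set $\eta_j=(|\hat\lambda_j/\lambda_j-1|-4Z\Delta)_+$. Feasibility gives $|\hat\lambda_j/\lambda_j-1|\le2\delta$. Integrate over $4Z\Delta\le u\le2\delta$, using $m\le q$ for $u\le2\delta/q$ and (13) otherwise. This gives

$$
\frac1q\sum_j\eta_j\lesssim\min\Big\{\delta,\ \frac\delta q+Z\gamma\ln q+\sqrt{Z\delta\varepsilon}\Big\}.
$$

Set $\eta=4Z\Delta+2C\sqrt\Lambda\,\Delta$, and redefine $\eta$ and all $\eta_j$ as zero outside $\Omega$. Jensen's inequality and $1/(np)\le\Delta^2$ give the stated expectation bounds.

If $np^2q<1$, then $\Psi_2=\delta$. In that case take $\eta_j=2\delta$ and $\eta=2C\sqrt\Lambda\,\Delta$.

Finally,

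$$
|\hat\alpha_j-\alpha_j|\le\Big|\frac{\hat\lambda_j}{\lambda_j}-1\Big|,\qquad
\frac{\hat p_j}{p_j}=\frac{\hat\lambda_j}{\lambda_j}\cdot\frac{n_j}{nr_j},\qquad
\frac{\hat\lambda_j}{\lambda_j}\in\Big[\frac23,\frac32\Big].
$$

With (11), these give the remaining claims on $\Omega$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Since $\Psi_1\ge\Delta^2$, the claim is trivial unless $np$ exceeds a large multiple of $d\Lambda$. Split the sample in half, which changes the rates by a constant factor. Run the estimator of Theorem 3 on the first half. Its failure probability is $O(1/n)=O(\Psi_1)$.

If $pq\le1$ or $\varepsilon\ge\Delta$, then $\Psi_1=\Delta$. Run (2) on the second half, and combine (6) with Theorem 3.

Otherwise, run (3) on the second half with $\tau=\max\{1/(pq),(\varepsilon/\Delta)^{2/3}\}\le1$. Then

$$
\frac\varepsilon\tau+\Delta\sqrt\tau+\Delta^2\lesssim(\varepsilon\Delta^2)^{1/3}+\frac\Delta{\sqrt{pq}}+\Delta^2\le3\Psi_1,
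$$

because each of the three terms in the middle is at most $\Delta$. Also $\tau\,\mathbb E\eta\lesssim\Lambda^2\Delta\sqrt\tau$. Theorem 2, applied conditionally on the first half, and Theorem 3 give the claim.

**Lower bound.** Choose $c_0\le1$ so that $\xi\le c_0\Delta\sqrt M$ implies $v\le1/2$ in claim 1 of Lemma 1. Family A then forces average excess risk at least $\xi/(3M)$. We obtain the terms in turn.

*(i) The term $\Delta^2$.* Use family A with separate coins, $\xi=1$ and $M=\max\{3,\lceil(c_0\Delta)^{-2}\rceil\}$. Then $R^*=0$, and the excess risk is $\gtrsim\Delta^2$.

In (ii) and (iii) we take $\xi=c_0\Delta\sqrt M$ and prove a bound of order $\Delta/\sqrt M$. If this $\xi$ exceeds one, then $\Delta/\sqrt M\le\Delta^2$, and (i) already gives the bound.

*(ii) The term $\min\{\Delta,\Delta/\sqrt{pq}\}$.* Use family A with a common coin and $M=\max\{3,\lceil pq\rceil\}$. Then $R^*=0$, and the excess risk is $\gtrsim\Delta/\sqrt M$.

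*(iii) The term $\min\{\Delta,(\varepsilon\Delta^2)^{1/3}\}$, for $\varepsilon>0$.* Use family A with separate coins and $M=\max\{3,\lceil(12\Delta/\varepsilon)^{2/3}\rceil\}$. By (5), the mean of $R^*$ over the marks is at most $\xi/M^2\le\varepsilon/12$. So $R^*>\varepsilon$ with probability at most $1/12$.

Every ranker has risk at most $\frac2q\sum_j\pi_j=2\xi/M$. Hence the inadmissible problems contribute at most $\xi/(6M)$ to the average. Some admissible problem therefore has excess risk at least $\xi/(6M)\asymp\Delta/\sqrt M$.

*(iv) The term $\min\{\delta,\sqrt{\delta\varepsilon}\}+\delta/q$, for $\delta>0$.* Use family B with separate coins, $\xi=\delta$, and

$$
m=\max\big\{1,\big\lfloor q\min\{1/2,\sqrt{\varepsilon/\delta}\}\big\rfloor\big\}.
$$

By (5), $R^*\le\varepsilon$. Since $v=0$, the excess risk is at least $\delta m/(2q)$, which has the required order.

*(v) The term $\min\{\delta,1/(p\sqrt{nq})\}$.* If $pq>1$, this term is at most $\Delta/\sqrt{pq}$, and (ii) applies. Otherwise use family B with a common coin, $m=\lfloor q/2\rfloor$ and $\xi=\min\{\delta,c/(p\sqrt{nq})\}$. Then $R^*=0$. For small $c$ we have $v\le1/2$, so the excess risk is at least $\xi/12$.

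These five terms sum to at least $\Psi_1+\Psi_2$, and $\mathcal M_2$ is at least a constant multiple of each. ∎
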